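# Limiting spectra and gap-opening transitions of totally positive Toeplitz matrices in the planar limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the limiting spectrum of $K\times K$ Toeplitz matrices whose symbol is a finite product of totally positive factors $1+tz^{\pm1}$ and $(1-tz^{\pm1})^{-1}$, with both signs present and exponents proportional to $K$. These matrices are in general non-normal. On the exponential scale their bulk eigenvalues converge, and are given by an explicit system of equations on an elliptic curve, except possibly at finitely many quantized filling fractions. Only at these fractions can the limiting spectrum have gaps. There are no gaps for symmetric symbols or at weak coupling. For asymmetric symbols we give an algebraic sufficient condition for a gap, together with its exact width, and show that the number of gaps can be arbitrarily large.

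## 1. Introduction

Unitary matrix models connect random matrix theory with gauge theory, random partitions and tilings. Their partition functions are Toeplitz determinants. In the planar limit, where the symbol varies exponentially with the size of the matrix, these determinants undergo phase transitions of Gross–Witten–Wadia type [GW, Wa]. Much less is known about the eigenvalues of the Toeplitz matrices themselves in this limit.

Santilli and Tierz [ST] studied the $E$-model and the $H$-model, with symbols
$$\sigma_E=(1+tz)^{N_1}(1+t/z)^{N_2},\qquad \sigma_H=(1-tz)^{-N_1}(1-t/z)^{-N_2}.$$
They asked how the spectrum behaves when $N_1$ and $N_2$ grow with the size, and whether the transitions of the determinant reflect a spectral change. In this work we compute the limiting spectrum for the whole family
$$\sigma(z)=\prod_{i=1}^d f_i(z)^{N_i},\qquad f_i\in\Big\{1+t_iz,\ \ 1+\frac{t_i}z,\ \ \frac1{1-t_iz},\ \ \frac1{1-t_i/z}\Big\}. \tag{1.1}$$
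The following assumptions hold throughout. The $t_i>0$ are fixed, with $t_i<1$ for the last two types. At least one factor depends on $z$ and at least one on $1/z$. The $N_i$ are integers with $N_i/K\to\gamma_i\in(0,\infty)$.

The Toeplitz matrix $T_K(\sigma)=(\sigma_{m-n})_{m,n=0}^{K-1}$ has positive eigenvalues $\lambda_1\ge\dots\ge\lambda_K$ (Section 3.1). We prove three results.

* There is a decreasing function $\Lambda$ with $K^{-1}\log\lambda_{\lfloor xK\rfloor}\to\Lambda(x)$ for all $x\in(0,1)$ outside an explicit finite set. There it is given by a genus one spectral curve, and is analytic in $x$ and in the couplings (Theorem 2.1).
* For symmetric symbols, and at weak coupling, $\Lambda$ is analytic on all of $(0,1)$ (Theorem 2.2).
* Asymmetry can make $\Lambda$ jump, so that the spectrum breaks into bands (Theorem 2.3). In the $H$-model with $\gamma_1<\min(1,\gamma_2)$ this happens for all $t$ close to $1$. The $E$-model can have arbitrarily many bands.

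In [ST], asymmetry was argued to lower the order of the transition of the determinant. However, $\det T_K(\sigma_E)$ equals a Meixner partition function for every $K$, so its free energy must be the one found in [CP], which has a third order transition. We do not use the asymmetric large $K$ formulas of [ST]. Our results show that asymmetry does have a qualitative effect, which is found in the spectrum.

For a fixed banded or rational symbol, the limiting spectrum is classical [SS, DK, DD]. For positive varying weights, logarithmic spectra can be studied by comparing two Hermitian norms with pluripotential theory [CM, Fi]. Neither theory covers (1.1), and we know of no earlier description of the bulk spectrum in the asymmetric case.

Our proof uses the variational principle for tilings [CKP] and the complex Burgers equation [KO]. The harmonic function of Section 2.1 comes from the tangent plane method of Kenyon and Prause [KP]. Conditions at branch points similar to ours appear in [BB], and elliptic limit shapes on an annulus appear in [Ku]. To treat frozen regions we use a regularization, suggested by the Denjoy–Wolff approach to subordination [BeBe], in place of the frozen extensions of [ADPZ]. The existence and the degenerations of the spectral curve are treated in the Appendices.

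## 2. Toeplitz spectra in the planar limit

### 2.1. Prologue: the spectral curve

On the upper half-plane $\mathbb H$, with principal logarithms, set
$$V=\sum_i\gamma_i\log f_i,\qquad \psi=zV'(z),\qquad \rho=\frac{\arg z}\pi,\qquad J=\frac{\operatorname{Im}V}\pi .$$
The rational function $\psi$ maps $\mathbb H$ to itself, is regular at $\infty$, and has simple poles in $\mathbb R\setminus\{0,1\}$. We call these poles, together with $0$ and $\infty$, the *marked points*.

On the real axis, $\rho$ and $J$ are constant between marked points. In the order of (1.1), a factor contributes to $J$ the term $\gamma_i$ times
$$\mathbf 1_{(-\infty,-1/t_i)},\qquad -\mathbf 1_{(-t_i,0)},\qquad \mathbf 1_{(1/t_i,\infty)},\qquad -\mathbf 1_{(0,t_i)} .$$
Thus $J$ vanishes near $1$ and is monotone on each half-axis. The finite set of *resonant fractions* is
$$\mathcal R=\{\rho(z)+\kappa J(z):\ z\in\mathbb R\text{ unmarked},\ \kappa\in\mathbb Z\}\cap(0,1).$$
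For the $H$-model it consists of the numbers $m\gamma_1$ and $m\gamma_2$ in $(0,1)$, with $m\in\mathbb N$. For the $E$-model with $t\le1$ it consists of the numbers $1-m\gamma_1$ and $1-m\gamma_2$ in $(0,1)$.

Let $\Sigma=\{|\operatorname{Im}u|<\pi/2\}$. A *frame* consists of $p>0$, $b\in\mathbb H$, and a point $u_*$ on the upper boundary line of $\Sigma$. It defines an elliptic function $z(u)$ by
$$\frac{z-b}{z-\bar b}=\frac{1-b}{1-\bar b}\,\frac{\Theta(u)}{\Theta(u_*)},\qquad \Theta(u)=\frac{\vartheta_2(\pi u/p)}{\vartheta_3(\pi u/p)},\qquad\text{with nome } e^{-2\pi^2/p}. \tag{2.1}$$
This function is even and $2p$-periodic. It maps the annulus $\Sigma/2p\mathbb Z$ two-to-one onto $\mathbb H$, with branch values $b_0=z(0)$ and $b_1=z(p)$. We regard functions of $z$ as functions of $u$.

Divide the upper line into the intervals $I_n=(u_*+2(n-1)p,\ u_*+2np)$. Along each of them $z$ decreases from $1$, through $0$ and $\infty$, back to $1$. For real $x$ and $j\in\{0,1\}$, define
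$$\eta_j(v)=\rho-x+(j-2n)J\qquad\text{at the point } v+i\pi/2\in I_n,$$
$$\xi(u)=\sinh u\int_{\mathbb R}\frac{\eta_0(v)\,dv}{\cosh u-i\sinh v}.$$
By Poisson's formula, $\xi$ is the odd holomorphic function of polynomial growth with imaginary part $\pi\eta_0$ on the upper line. Comparing boundary values gives
$$\xi(u+2p)=\xi(u)-2V+2\ell,\qquad \ell=V(b_1)+\xi(p)\in\mathbb R. \tag{2.2}$$
Hence $\xi_j=\xi+j(V-\ell)$ is odd about $jp$, and has imaginary part $\pi\eta_j$ on the upper line.

The *saddle point equations* are $\xi'(0)=\xi'(p)=0$, that is,
$$\int_{\mathbb R}\frac{\eta_j(v+jp)}{1-i\sinh v}\,dv=0,\qquad j=0,1. \tag{2.3}$$
These are four real equations for the four real parameters of a frame. A frame satisfying them is a *solution at $x$*.

The argument of $(1-i\sinh v)^{-1}$ increases from $-\pi/2$ to $\pi/2$. Multiplying by a phase and taking imaginary parts therefore gives the following fact.

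**(S)** *A nonzero real measure with at most one sign change has nonzero integral against $(1-i\sinh v)^{-1}$.*

### 2.2. The limiting spectrum

**Theorem 2.1.** *For the symbols (1.1) there is a strictly decreasing integrable function $\Lambda$ on $(0,1)$ with the following properties.*

1. *If $k/K\to x$ and $\Lambda$ is continuous at $x$, then $K^{-1}\log\lambda_k\to\Lambda(x)$. Moreover $K^{-2}\log\det T_K(\sigma)\to\int_0^1\Lambda$.*
2. *The equations (2.3) have a solution at every $x\in(0,1)\setminus\mathcal R$.*
3. *For any solution at any $x\in(0,1)$,*
$$\Lambda(x)=\ell,\qquad \Lambda'(x)=-2p,$$
*and $\Lambda$ is jointly real analytic in $(x,t_i,\gamma_i)$ near that point.*
4. *If there is no solution at $x_*\in\mathcal R$, then $\Lambda'(x)\to-\infty$ as $x\to x_*$.*

The empirical measure of the numbers $K^{-1}\log\lambda_k$ therefore converges to a measure with density $1/(2p)$ at the point $\ell$. Its support has finitely many components. A *gap at $x_*$* means a jump of $\Lambda$ at $x_*$, so that $x_*$ is the limiting fraction of eigenvalues above the gap. This fraction must belong to $\mathcal R$.

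The theorem also locates the transitions of the determinant. A compact subset of $(0,1)\setminus\mathcal R$ contributes analytically to the free energy $\int_0^1\Lambda$. Any singularity thus comes from the two ends of the spectrum or from the resonant fractions.

### 2.3. Phase structure: symmetric case and weak coupling

**Theorem 2.2.** *In each of the following cases, (2.3) has a solution at every $x\in(0,1)$, so there are no gaps.*

1. *The list of pairs $(f_i,\gamma_i)$ is invariant under $z\mapsto1/z$.*
2. *All the $t_i$ are replaced by $\epsilon t_i$, where $\epsilon>0$ is sufficiently small in terms of the given $t_i,\gamma_i$.*

In particular, every bulk quantile of the spectrum of the symmetric $E$- and $H$-models stays analytic across the Gross–Witten–Wadia transition.

### 2.4. Phase transitions: general case

Let $D$ be an open interval between consecutive marked points. Let $\kappa$ be an integer with $x_*=\rho(D)+\kappa J(D)\in(0,1)$. Consider the loop that starts in $D$, runs once around $\mathbb R\cup\{\infty\}$ in the decreasing direction, and returns to $D$. Put $\nu=\kappa+1$ before the loop reaches $z=1$, and $\nu=\kappa-1$ afterwards.

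**Theorem 2.3.** *Let $G=\sqrt{(z-\beta)(z-\bar\beta)}\,Q(z)$, where $\beta\in\mathbb H$ and $Q\ne0$ is a real rational function with only real poles. Suppose that:*

* *continued along the loop, $G-\nu\psi$ has no poles and equals $1$ at $0$ and at $\infty$;*
* *with the branch reached at the end of the loop, $G+\psi$ has two consecutive sign changes $z_1,z_2\in D$.*

*Then there is a gap at $x_*$, of width*
$$\Lambda(x_*-)-\Lambda(x_*+)=\Big|\int_{z_1}^{z_2}(G+\psi)\frac{dz}z\Big|.$$

The proof is in Appendix B. By Theorem 2.2, the gaps exhibited below are closed for small $t$. Each of them therefore opens as $t$ increases.

#### 2.4.1. The $H$-model

Let $\gamma_1<1$, $D=(1/t,\infty)$ and $\kappa=1$. Put $y=tz$ and $R(y)=\sqrt{(1-y)^2+4\gamma_1^2y}$. The function $G=R/(1-y)$ satisfies the first hypothesis. The square root changes sign when the loop passes $\infty$, so at the end of the loop
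$$G+\psi=\frac{R(y)-\gamma_1y}{y-1}-\frac{\gamma_2t^2}{y-t^2},\qquad y>1 .$$
This is positive near both ends of $D$. We obtain the following criterion.

**Corollary 2.4.** *For $\gamma_1<1$, the $H$-model has a gap at $x_*=\gamma_1$ if*
$$\gamma_2t^2>\min_{y>1}\frac{(y-t^2)(R(y)-\gamma_1y)}{y-1}.$$
*If $\gamma_2>\gamma_1$, this holds for all $t<1$ sufficiently close to $1$.*

For the last assertion, note that $R(1)=2\gamma_1$. Fix $y>1$ with $R(y)-\gamma_1y<\gamma_2$, and let $t\to1$.

#### 2.4.2. The $E$-model

**Corollary 2.5.** *Let $m\ge1$ be an integer with $m\gamma_1<1$, and suppose that*
$$\sqrt{(1+m\gamma_2)(1+(m+2)\gamma_2)}>\sqrt{(1-m\gamma_1)(1-(m-2)\gamma_1)}+(\gamma_1+\gamma_2)\sqrt{m(m+2)} . \tag{2.4}$$
*Then the $E$-model has a gap at $x_*=1-m\gamma_1$ for all $t\le1$ sufficiently close to $1$. Consequently, for any $\gamma_2$ and $r$, it has at least $r$ gaps if $\gamma_1$ is small enough and $t$ is close enough to $1$.*

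*Proof.* Take $t=1$, $D=(-\infty,-1)$ and $\kappa=-m$, so that $\psi=(\gamma_1z-\gamma_2)/(1+z)$. Put
$$\theta_\infty=1-(m-1)\gamma_1,\qquad \theta_0=1+(m+1)\gamma_2,\qquad \theta_1=(m+1)(\gamma_1+\gamma_2).$$
Let $q$ be the quadratic with leading coefficient $\theta_\infty^2$, $q(0)=\theta_0^2$ and $q(-1)=\theta_1^2$. The three $\theta$'s satisfy strict triangle inequalities, so $q$ has non-real roots. The function $G=\sqrt q/(1+z)$, with the positive root after the loop passes $\infty$, satisfies the first hypothesis of Theorem 2.3.

Write (2.4) as $\mathsf b>\mathsf a+\mathsf c$. The zeros $z=-y$ of $G+\psi$ in $D$ are the roots $y>1$ of
$$q(-y)-(\gamma_1y+\gamma_2)^2=(\mathsf ay-\mathsf b)^2-\big((\mathsf b-\mathsf a)^2-\mathsf c^2\big)y .$$
This is positive at $1$ and at $\infty$, and negative at $\mathsf b/\mathsf a>1$. Hence there are two sign changes. They persist for $t$ near $1$, because the two conditions that fix $\beta$ are nondegenerate (Appendix B).

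At $\gamma_1=0$, inequality (2.4) reduces to $m+1>\sqrt{m(m+2)}$, which holds for all $m$. ∎

For example, at $\gamma_1=0.01$ and $\gamma_2=1$, condition (2.4) holds for $m=1,2,3$.

### 2.5. The resolvent

Let $a$ run over the poles of $\psi(z(u))$ on the upper line, with $a\in I_{n_a}$ and residue $\mu_a>0$. For any frame define
$$F_j(jp+u)=\sum_a(j-2n_a)\,\mu_a\,\frac{\sinh u}{\cosh u-\cosh(a-jp)} . \tag{2.5}$$

**Lemma 2.6.** *Fix $j\in\{0,1\}$. A frame is a solution at some real $x$ if and only if both of the following hold.*

1. *$F_j+\psi=0$ at $u=(j+1)p$.*
2. *$F_j-(j-2n)\psi=1$ at one point of the upper line where $z=0$ and at one where $z=\infty$. Here $I_n$ is the interval containing the point.*

*In that case $F:=d\xi/d\log z=F_0=F_1-\psi$, and $F(u+2p)=F(u)-2\psi$.*

*Proof.* By Phragmén–Lindelöf, a holomorphic function on $\overline\Sigma$ that has polynomial growth and is real on both lines is constant.

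For a solution, $\xi'$ vanishes on $p\mathbb Z$, so $F$ is holomorphic in $\Sigma$. On $\overline{I_n}$ the function $\xi-\log z+2nV$ has constant imaginary part, and so continues analytically. Hence $F+2n\psi-1$ is real and regular there, and vanishes where $z=0,\infty$. The functions $F+j\psi$ and $F_j$ have the same principal parts and are odd about $jp$, so they coincide. Both conditions follow.

Conversely, $F_j(u+2p)-F_j(u)+2\psi$ has no poles. It is therefore the real constant $2(F_j+\psi)((j+1)p)$. If this vanishes, $F=F_j-j\psi$ is odd. Let $\tilde\xi=\int_0^uF\,d\log z$. By condition 2, $\operatorname{Im}\tilde\xi=\pi(\rho-x)$ on $\overline{I_0}$ for a constant $x$. The function $\tilde\xi(u+2p)-\tilde\xi(u)+2V$ is constant, and it is real at $u_*-2p$. Thus $\tilde\xi=\xi$, and $\xi'=F\cdot(\log z)'$ vanishes at $0$ and $p$. ∎

Put $\tan\alpha(u)=\sinh\operatorname{Re}u$. For a solution and $u\in\overline{I_0}$, formula (2.5) reads
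$$F(u)=\sum_{a\notin I_0}\frac{w_a}{\sin|\alpha(u)-\alpha(a)|},\qquad w_a=\frac{2|n_a|\mu_a}{\cosh\operatorname{Re}a}.$$
So $F$ is positive and strictly convex in $\alpha$ on $\overline{I_0}$. It equals $1$ where $z=0,\infty$. Its minimum is therefore attained at a point $u_{\min}$ with $z(u_{\min})<0$, and
$$X_0:=\tfrac12F(u_{\min})\in(0,\tfrac12),\qquad \sum_aw_a\le1 . \tag{2.6}$$

## 3. Non-intersecting paths on a cylinder

### 3.1. Exact representation

Let $e_k$ be the sum of the principal $k\times k$ minors of $T_K(\sigma)$. By the Cauchy–Binet formula and the Pieri rules, $e_k$ is the total weight of the following *histories*.

Particles $y_1<\dots<y_k$ start in $\{0,\dots,K-1\}$. They make a block of $N_1$ steps of type $f_1$, then a block of $N_2$ steps of type $f_2$, and so on, and they end where they started. In a step of type $1+tz$, each particle moves by $0$ or $1$ and the particles remain distinct. In a step of type $(1-tz)^{-1}$, the new positions satisfy $y_m\le y'_m<y_{m+1}$. The other two types are mirror images of these. Each unit of displacement has weight $t$.

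The same expansion shows that all minors are nonnegative, so the eigenvalues are real and nonnegative [GK]. A history at rest has weight $1$. Hence $e_k\ge1$, and the eigenvalues are positive.

Encode a history by its height function, which counts the particles at or to the right of a site. Rescale lengths and heights by $K$, so that the initial interval becomes $|X|\le\frac12$. Block $i$ becomes a time interval of length $\gamma_i$ inside $[0,\Gamma]$, where $\Gamma=\sum\gamma_i$.

In block $i$, histories are lozenge tilings. The slope $(r,s)=(-\partial_XH,\partial_\tau H)$ of a limiting height function lies in a triangle $\mathcal T_i$, namely
$$0\le\pm s\le r\le1\quad\text{for }1+tz^{\pm1},\qquad 0\le\pm s\le1-r\le1\quad\text{for }(1-tz^{\pm1})^{-1}.$$
If $p_1,p_2,p_3$ are the barycentric coordinates in $\mathcal T_i$, the entropy is the continuous concave function
$$\operatorname{ent}(r,s)=-\frac1\pi\sum_{m=1}^3\int_0^{\pi p_m}\log(2\sin\theta)\,d\theta .$$

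We use the following form of the variational principle ([CKP], and [Go] for lozenges). *Suppose that rescaled lattice rectangles converge to a rectangle, and that rescaled extendable boundary heights converge uniformly. Then $K^{-2}$ times the logarithm of the number of extensions converges to the maximum of $\iint\operatorname{ent}$ over Lipschitz extensions with slopes in the triangle. This functional is upper semicontinuous under uniform convergence.*

The weight of a block depends only on its boundary heights. It replaces $\operatorname{ent}$ by $W_i=\operatorname{ent}+|s|\log t_i$. For $z\in\mathbb H$, the point $\pi^{-1}(\arg z,\arg f_i(z))$ is interior to $\mathcal T_i$, and there the law of sines gives
$$\partial_rW_i=\log|f_i(z)|,\qquad \partial_sW_i=-\log|z| . \tag{3.1}$$

### 3.2. Large $K$ limit

Let $\mathcal A_L(x)$ consist of the Lipschitz functions on $[-L,L]\times[0,\Gamma]$ that have slope in $\mathcal T_i$ in block $i$ and satisfy
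$$H(-L,\tau)=H(-\tfrac12,0)=x,\qquad H(L,\tau)=H(\tfrac12,0)=0,\qquad H(X,0)=H(X,\Gamma).$$
Put $S(H)=\sum_i\iint_{\text{block }i}W_i$ and $P_L(x)=\max_{\mathcal A_L(x)}S$. Then $P_L$ increases with $L$, and we call its limit $P$.

**Proposition 3.1.** *If $k/K\to x\in[0,1]$, then $K^{-2}\log e_k\to P(x)$.*

*Proof.* Let $e_k^L$ be the weight of the histories confined to $|X|\le L$. We first show that $K^{-2}\log e_k^L\to P_L(x)$.

There are $e^{O(K)}$ choices for the configurations at the ends of the blocks. Take the choice with the largest contribution, pass to a convergent subsequence, and apply the variational principle in each block. This gives the upper bound.

For the lower bound take $H\in\mathcal A_L(x)$. Shrink its graph by a factor $\theta\to1$ with $\theta\le1$ and $\theta\gamma_i\le N_i/K$, and complete each block with time at rest. Call the result $H^\theta$. Let $H^{\rm f}$ be the height function of the full interval at rest, and let $\delta=|k/K-\theta x|$. The function
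$$\min\big\{k/K,\ \max\{H^\theta,\min(H^{\rm f},H^\theta+\delta)\}\big\}$$
has allowed slopes and mass $k/K$, and it tends to $H$. Multiply it by $K$ and round down at lattice points. This gives a history, because the rules are difference inequalities with integer bounds. The variational principle, applied with the boundary heights of its blocks, gives the lower bound.

It remains to remove the confinement. Clip the path $y_m$ to the interval $[m-M,m+M]$, where $M=\lfloor(L-1)K\rfloor$. Maxima and minima preserve the rules, so this produces a confined history. Call a path *far* if clipping changes it. Below, $c$ and $C$ are independent of $L$.

The far paths from a given starting point have total weight at most $e^{CK-cLK}$, since the steps have exponential moments. Also, the weight of a path is the weight of its clipped part times that of the remainder, and all possible remainders have total weight at most $\sigma(1)\le e^{CK}$. Separating the histories with more than $K/\sqrt L$ far paths, we obtain
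$$e_k\le2^Ke^{CK^2/\sqrt L}\,e_k^L+e^{CK^2-c\sqrt L\,K^2}.$$
Since $e_k^L\ge1$, the claim follows by letting $K\to\infty$ and then $L\to\infty$. ∎

We have $\lambda_1\cdots\lambda_k\le e_k\le2^K\lambda_1\cdots\lambda_k$. Hence the concave functions $k/K\mapsto K^{-2}\log(\lambda_1\cdots\lambda_k)$ converge to $P$ along every convergent sequence of arguments. Therefore $P$ is continuous and concave on $[0,1]$, with $P(0)=0$. Slopes of concave functions converge wherever the limit is differentiable. This proves Theorem 2.1(1), with $\Lambda=P'$.

### 3.3. The maximizer

**Proposition 3.2.** *For a solution at $x\in(0,1)$, we have $P(x')\le P(x)+\ell(x'-x)$ for all $x'\in[0,1]$.*

*Proof. Step 1: a regularized complex slope.* Define $V_\tau$ by $V_0=0$ and $\partial_\tau V_\tau=\log f_i$ in block $i$. Put $\psi_\tau=zV_\tau'$.

The points $u_*$ and $u_{**}=2p-u_*$ divide $\partial\Sigma$ into a left part and a right part. Let $\omega$ map $\Sigma$ conformally onto $\{|\operatorname{Im}\omega|<1\}$, sending $u_*,p,u_{**}$ to $+\infty,0,-\infty$. Then $\operatorname{Im}\omega=1$ on the left part, $\operatorname{Im}\omega=-1$ on the right part, and $\omega(2p-u)=-\omega(u)$. For $\epsilon>0$ and real $X$, consider the equation
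$$Y(u):=\tfrac12F+\psi_\tau+\epsilon\omega=X . \tag{3.2}$$

The poles of $\frac12F+\psi_\tau$ on $\pm I_n$ are those of $\psi_\tau\mp n\psi$, and $0\le\operatorname{Im}\psi_\tau\le\operatorname{Im}\psi$. Thus $\operatorname{Im}Y>0$ on the left part of the boundary, including small indentations around its poles, and $\operatorname{Im}Y<0$ on the right part.

The same signs hold far to the left and far to the right in $\Sigma$, uniformly in $\epsilon$ and $\tau$. This follows from the quasi-periodicity of $F$, because $|\operatorname{Im}F|\le C\operatorname{Im}\psi$ for $|\operatorname{Re}u|\le p$ by Hopf's lemma.

Finally, $\operatorname{Re}Y\to+\infty$ at $u_*$ and $\operatorname{Re}Y\to-\infty$ at $u_{**}$. By the argument principle, (3.2) has exactly one root $u^\epsilon(X,\tau)\in\Sigma$. It is simple and stays in a fixed bounded set. Put $z^\epsilon=z(u^\epsilon)$. The substitution $u\mapsto2p-u$ shows that
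$$z^\epsilon(X,\Gamma)=z^\epsilon(-X,0). \tag{3.3}$$

*Step 2: a comparison inequality.* Evaluate
$$\Phi=\tfrac12\xi+V_\tau+\epsilon\int_p^u\omega\,d\log z-X\log z$$
at its critical point $u^\epsilon$. Then $\partial_X\Phi=-\log z^\epsilon$, and $\partial_\tau\Phi=\log f_i(z^\epsilon)$ in block $i$. So $H^\epsilon=\operatorname{Im}\Phi/\pi+x/2$ has allowed slopes.

Let $U=\operatorname{Re}\Phi$, $H'\in\mathcal A_L(x')$ and $\Delta=H'-H^\epsilon$. By concavity, (3.1) and integration by parts,
$$S(H')-S(H^\epsilon)\le\iint(\Delta_\tau U_X-\Delta_XU_\tau)=\int\big[\Delta U_X\big]_{\tau=0}^{\Gamma}dX-\int\big[\Delta U_\tau\big]_{X=-L}^{L}d\tau . \tag{3.4}$$

*Step 3: boundary values as $\epsilon\to0$.* If $X$ exceeds the value of $\frac12F+\psi_\tau$ at $u_*$, Rouché's theorem in the variable $\omega$ gives $u^\epsilon\to u_*$. The corresponding statement holds at $u_{**}$. For large $L$ it follows that, uniformly in $\tau$,
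$$z^\epsilon(\pm L,\tau)\to1,\qquad H^\epsilon(L,\tau)\to0,\qquad H^\epsilon(-L,\tau)\to x .$$

Now let $\tau=0$ and $F(u_{**})<2X<F(u_*)$. Every limit point of $u^\epsilon$ is a root of $F=2X$ in $\overline\Sigma$. For almost every $X$ these roots are simple. Under the perturbation, such a root moves by $-2\epsilon\omega/F'+O(\epsilon^2)$. By Step 1, exactly one root is interior or moves into $\Sigma$, and $u^\epsilon$ converges to it. There are three cases.

* If $X>X_0$, it is the root in $(u_{\min},u_*)$, where $F'>0$ and $\operatorname{Im}\omega=1$.
* If $X<-X_0$, it is $-u$, where $u\in(u_*-2p,u_{\min})$ and $F(u)=-2X$. There $F'<0$ and $\operatorname{Im}\omega=1$.
* If $|X|<X_0$, there are no roots on $\pm\overline{I_0}$. On the rest of the boundary $\operatorname{Im}\omega$ is odd, so $u\mapsto-u$ exchanges the selected roots for $X$ and $-X$.

Thus $z_0(X)=\lim z^\epsilon(X,0)$ exists almost everywhere. It is even on $(-X_0,X_0)$ and positive for $|X|>\frac12$. For $X_0<X<\frac12$ it satisfies $z_0(X)<z_0(-X)<0$.

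Moreover, $\log|z^\epsilon(\cdot,0)|$ converges in $L^1(-L,L)$. Indeed, $Y$ is uniformly Lipschitz near the finitely many relevant points where $z=0,\infty$. So the set of $X$ with $|\log|z^\epsilon||>M$ has measure $O(e^{-M})$, uniformly in $\epsilon$.

*Step 4: conclusion.* A subsequence of $H^\epsilon$ converges uniformly to some $H$. By Step 3 and (3.3), $H\in\mathcal A_L(x)$. Put $g(X)=\log|z_0(X)/z_0(-X)|$. Upper semicontinuity and (3.4) give
$$S(H')-S(H)\le\int(H'-H)(X,0)\,g(X)\,dX+(x'-x)V(1).$$

The function $g$ is odd, vanishes on $(-X_0,X_0)$, and is positive on $(X_0,\frac12)$. At $\tau=0$, the profile $H$ has the maximal density $1$ for $X_0<|X|<\frac12$. Hence $H'-H\le0$ on $(X_0,\frac12)$, and $H'-H\ge x'-x$ on $(-\frac12,-X_0)$. Beyond $\frac12$ and $-\frac12$ respectively, these are equalities. The integral is therefore at most $-(x'-x)\int_{X_0}^\infty g$.

Finally, by the first two cases of Step 3 and by (2.2),
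$$\int_{X_0}^\infty g\,dX=\frac12\int_{I_0}\log|z|\,d(F-1)=-\frac12\big[\xi-\log z\big]_{u_*-2p}^{u_*}=V(1)-\ell .$$
Thus $P_L(x')\le P_L(x)+\ell(x'-x)$ for all large $L$. ∎

## 4. Outlook

We have not proved that the condition of Theorem 2.3 is necessary. Doing so requires a classification of all degenerations with $p\to\infty$. Our estimates also do not control individual eigenvalues at the ends of the bands, and they leave open whether a gap contains $o(K)$ outliers.

The formula $\Lambda'=-2p$ says that $\log(\lambda_k/\lambda_{k+1})$ has local mean $2p$. We expect it to converge to $2p$ inside each band. It would also be interesting to extend the results to orthogonal and symplectic symmetry.

## Appendix A. Solution to the saddle point equations

### A.1. Local deformations

**Lemma A.1.** *Every solution belongs to a locally unique family of solutions that is real analytic in $(x,t_i,\gamma_i)$. Along it, $\partial_x\ell=-2p$.*

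*Proof.* The left sides of (2.3), and $\ell$, are given by exponentially convergent series in the positions of the jumps of $\eta_j$. They are therefore analytic in all parameters. By (2.1), $(b_0,b_1)$ are local coordinates on the space of frames.

At a solution, vary the frame and $x$, and let $\delta$ denote the variation at fixed $u$. Put $\Xi=\delta\xi-F\,\delta z/z$. Near $\overline{I_n}$ we have $\xi=\log z-2nV-i\pi x+h(u)$, with $h$ real analytic on the line. There,
$$\Xi=-i\pi\,\delta x+\delta h-h'\,\delta z/z'$$
is regular and has imaginary part $-\pi\,\delta x$. The function $\Xi$ is odd, and (2.2) gives $\Xi(u+2p)=\Xi(u)+2\delta\ell$. Hence $\Xi=-2u\,\delta x$ and $\delta\ell=-2p\,\delta x$.

Since $F_j(jp)=0$, the variations of the two equations are
$$F_j'(jp)\,\frac{\delta b_j}{b_j}-2\,\delta x,\qquad j=0,1.$$
By (2.5) and (S), $F_j'(jp)\ne0$. The implicit function theorem now applies. ∎

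### A.2. Compactness

Let $\langle\cdot\rangle$ denote the mean over $I_0$. The function $\xi+u(V-\ell)/p$ is odd and $2p$-periodic, so its mean vanishes. Taking imaginary parts gives
$$x=\langle\rho\rangle+\frac1p\langle(u-u_*)J\rangle+\frac1{\pi p}\operatorname{Im}\big[u_*(\langle V\rangle-\ell)\big]. \tag{A.1}$$
The middle term has modulus at most $2\langle|J|\rangle$. The mean of $V$ can be computed over the real segment $[0,p]$. The same holds for a bounded function of real $z$, after extending it harmonically to $\mathbb H$.

**Lemma A.2.** *Fix the $\gamma_i$. Consider a sequence of solutions along which the $t_i$ converge to allowed values and $x$ converges in $(0,1)$. The frames have a convergent subsequence if one of the following holds along the sequence:*

*(i) $p$ is bounded;*

*(ii) $|\rho-x+\kappa J|\ge c>0$ at all unmarked real points, for all $\kappa\in\mathbb Z$;*

*(iii) $\operatorname{Re}u_*=p$.*

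*Proof.* We pass to subsequences freely. For $|\operatorname{Re}u|\le R$, formula (2.5), the Schwarz–Pick lemma and Poisson's formula give, respectively,
$$|F|\le\frac{C_R\sum_aw_a}{\cos\operatorname{Im}u},\qquad |(\log z)'|\le\frac{\sin\arg z}{\cos\operatorname{Im}u},\qquad \operatorname{Im}\psi(b_0)=\sum_a\frac{\mu_a}{\cosh\operatorname{Re}a}. \tag{A.2}$$
Recall from (2.6) that $\sum w_a\le1$.

*Step 1: $p$ does not tend to $0$.* Suppose it does. Then $\psi(b_1)=-F(p)\to0$ and $\pi J(b_1)=-\operatorname{Im}\xi(p)\to0$.

Let $\gamma_E$ and $\gamma_H$ be the sums of the $\gamma_i$ over factors of type $1+tz$ and $(1-tz)^{-1}$. They are not both zero. As $z\to\infty$,
$$\psi\to\gamma_E-\gamma_H,\qquad J=\gamma_E\rho+\gamma_H(1-\rho)+o(1),$$
and these cannot both tend to zero. So $b_1$ stays away from $\infty$, and likewise from $0$.

Since $\operatorname{Im}\psi(b_1)\to0$, the quantity $\operatorname{Im}b_1$ is negligible compared with the distance from $b_1$ to the marked points. Harmonic measure from the points of $z([0,p])$ therefore concentrates on a single interval between marked points. It follows that $\langle|J|\rangle\to0$, and that $\langle\rho\rangle$ tends to $0$ or $1$.

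On $[0,p]$ both $F$ and $\psi$ are bounded, and $|(\log z)'|\le C\operatorname{Im}b_0\le C\operatorname{Im}\psi(b_0)$. Hence
$$|\langle V\rangle-\ell|\le Cp\operatorname{Im}\psi(b_0).$$
For $\operatorname{Re}a$ in one of the intervals $\pm[2,3]$, we have $|n_a|\ge c|u_*|/p$. The $\mu_a$ are periodic, so (2.6) and (A.2) give $|u_*|\operatorname{Im}\psi(b_0)\le Cp$. The last term of (A.1) is thus $O(p)$. So $x$ tends to $0$ or $1$, a contradiction.

*Step 2: $b_0$ stays in a compact subset of $\mathbb H$, and $|u_*|\le Cp$.* By Step 1, $\eta_0$ has a bounded number of steps on each bounded interval. By (A.2), second primitives of $\xi$ are locally equicontinuous up to the boundary. So $\eta_0$ is bounded as a distribution, and it tends to zero as a distribution if $\xi\to0$ locally uniformly.

We claim that $\xi\to0$ is impossible. Otherwise, choose a fixed interval near $0$ on which $\eta_0$ is constant along a subsequence. This constant must tend to zero. That contradicts (ii). It also contradicts (iii), under which the constant is $-x$ or $1-x$. Under (i), the same argument applies to the translate of the interval by $2p$. This gives $J\to0$ there, so $x$ tends to $0$ or $1$. The claim is proved.

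By (A.2) and Harnack's inequality, it follows that $\sin\arg b_0\ge c$. The real set $\{J\ne0\}$ contains intervals ending at $0$ and at $\infty$, so its harmonic measure from $b_0$ is bounded below. Hence $|J|\ge c$ on a step of length at least $c$ within bounded distance of $v=0$. Since $\eta_0$ is bounded on this step, its index $n$ is bounded. This gives $|u_*|\le Cp$.

Now $|n_a|\le C(1+|\operatorname{Re}a|/p)$, and periodicity gives $\sum w_a\le C\operatorname{Im}\psi(b_0)$. If $b_0$ tended to $0$ or $\infty$, this would force $\xi\to0$. This completes Step 2, and proves the lemma when $p$ is bounded.

*Step 3: under (ii) or (iii), $p$ does not tend to $\infty$.* Suppose it does, and fix $R$. The arc $\{z(p+v+i\pi/2):|v|\le R\}$ has harmonic measure from $b_0$ equal to that of its full preimage from $0$, which tends to zero. By Step 2, the arc shrinks to a point.

On an arc shrinking to $0$ or $\infty$, the function $\eta_1$ has at most one jump. On an arc shrinking to $1$ it equals $-x$. On any other shrinking arc it is monotone, because $J$ is. Also $|\eta_1(p+v)|\le C(1+|v|)$.

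A subsequence of $\eta_1(p+\cdot)$ therefore converges almost everywhere to a monotone function. This function is nonzero under (ii), and equals $-\lim x$ under (iii). By dominated convergence it satisfies (2.3), which contradicts (S). ∎

### A.3. Solution at weak coupling

**Lemma A.3.** *Fix $x\in(0,1)$ and replace each $t_i$ by $\epsilon t_i$. For all small $\epsilon$ there is a solution at $x$. In the symmetric case it can be chosen with $|b|=1$ and $\operatorname{Re}u_*=p$.*

*Proof.* For any frame, the proof of Lemma 2.6 gives $F_0(u+2p)=F_0(u)-2(\psi-c_0)$, where $c_0=(F_0+\psi)(p)$ is real. A path from $u_{**}$ to $u_*$, followed by its reflection in the upper line, is a closed curve in $\mathbb C/2\pi i\mathbb Z$. Apply the residue theorem to $F_0g$ between this curve and its translate by $-2p$. For $g=1,z,1/z$ we obtain
$$\operatorname{Im}\int_p^{u_*}(\psi-c_0)g\,du=-\frac\pi2\sum_{I_0}\operatorname{Res}(F_0g\,du).$$
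The conditions of Lemma 2.6 are therefore equivalent to
$$\operatorname{Im}\int_p^{u_*}\psi g\,du+\frac\pi2\sum_{I_0}\operatorname{Res}(g\,du)=0,\qquad g=1,\quad z,\quad \frac{(z-b)(z-\bar b)}z. \tag{A.3}$$
To prescribe $x$ we add equation (A.1), with $\ell$ written as $V(b_1)+\int_0^pF_0\,d\log z$.

Locally uniformly on $\mathbb C\setminus\{0\}$, we have $V=\epsilon(Az+B/z)+O(\epsilon^2)$ with $A,B>0$. Put $p=\epsilon q$, and keep $(q,b,u_*)$ in a compact set. Up to exponentially small errors, (2.1) says that $z=b$ on the real line, and that $(z-b)/(z-\bar b)$ is a multiple of $e^{-i\pi u/p}$ above it. For this approximate map,
$$du=-\frac{2p\operatorname{Im}b}\pi\,\frac{dz}{(z-b)(z-\bar b)} .$$
Moreover, $F_0$ is bounded on $[0,p]$, so $\langle V\rangle-\ell$ is exponentially small. Also $\langle|J|\rangle\to0$.

Divide the three equations (A.3) by $\epsilon$, $\epsilon$ and $2\epsilon p\operatorname{Im}b/\pi$. With $\psi^0=Ab-B/b$, the four equations converge uniformly to
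$$\operatorname{Im}(\psi^0u_*)=0,\qquad \operatorname{Im}(b\psi^0u_*)+q\operatorname{Im}b=0,\qquad \operatorname{Im}(Ab+B/b)=0,\qquad \rho(b)=x .$$
This system has the nondegenerate solution
$$b=\sqrt{B/A}\,e^{i\pi x},\qquad u_*=i\pi/2,\qquad q=\pi\sqrt{AB}\sin\pi x .$$
Stability of the Brouwer degree gives an exact solution for small $\epsilon$.

In the symmetric case, restrict to $|b|=1$ and $\operatorname{Re}u_*=p$. Then $z(-\bar u)=1/\overline{z(u)}$, and the first and third equations in (A.3) hold identically. The degree argument applies to the other two, in the variables $q$ and $\arg b$. ∎

### A.4. Proofs of Theorems 2.1 and 2.2

Theorem 2.1(1) was proved in Section 3.2. By Proposition 3.2 and Lemma A.1, near any solution $\ell$ is a continuous selection of supergradients of $P$. Hence $P'=\ell$, which proves part 3.

Let $\mathcal R'$ be the finite set of numbers in $(0,1)$ of the form $\varepsilon_0+\kappa\sum_i\varepsilon_i\gamma_i$, with $\varepsilon_0\in\{0,1\}$, $\varepsilon_i\in\{0,\pm1\}$ and $\kappa\in\mathbb Z$. It contains $\mathcal R$ for every choice of the $t_i$.

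Fix $x\notin\mathcal R'$, and consider the set of $\epsilon\in(0,1]$ for which the parameters $\epsilon t_i$ admit a solution at $x$. This set is nonempty by Lemma A.3, open by Lemma A.1, and closed by Lemma A.2(ii). So it contains $1$. Continuing in $x$ in the same way covers each component of $(0,1)\setminus\mathcal R$. This proves part 2, and with it the strict monotonicity of $\Lambda$. Part 4 follows from Lemma A.2(i).

Theorem 2.2(2) follows by applying Lemma A.3 at the finitely many points of $\mathcal R'$.

In the symmetric case, the involution $(p,b,u_*)\mapsto(p,1/\bar b,2p-\bar u_*)$ preserves the solutions at $x$. By local uniqueness, the continuation of a fixed frame remains fixed. The continuation in $\epsilon$ then works for every $x$, using Lemma A.2(iii). This proves Theorem 2.2(1). ∎

## Appendix B. Solutions near a gap

We prove Theorem 2.3 by constructing solutions with $p\to\infty$.

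Choose $j\in\{0,1\}$ with $j\equiv\kappa+1\pmod 2$. For $\beta'$ near $\beta$ and $\zeta\in D$, take a frame with
$$z(jp)=\beta',\qquad z\big((j+1)p+i\pi/2\big)=\zeta .$$
On the segment $|\operatorname{Re}u-jp|\le p$ of the upper line, $z$ traverses the loop of Section 2.4. Among the points where $z=1$, choose $u_*$ so that $j-2n=\nu$ on this segment.

The function $z(jp+u)$ is a Möbius transform of $\sum_{m\in\mathbb Z}\operatorname{sech}(u-2mp)$, since both are even elliptic functions of order two with the same periods. For $|\operatorname{Re}u|\le p$, this sum equals $\operatorname{sech}u+O(e^{-p})$. As $p\to\infty$, the map $z(jp+u)$ therefore tends to a double cover branched at $\beta'$ and $\bar\beta'$, which sends $u=\pm\infty$ to $\zeta$.

In (2.5), the poles outside the segment contribute $O(e^{-p})$. The remaining terms tend to an odd function of $u$ that is rational in $e^u$ and regular at $e^u=0,\infty$. This limit has the form
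$$G_{\beta'}=\sqrt{(z-\beta')(z-\bar\beta')}\,Q_{\beta'}(z).$$
Here $Q_{\beta'}$ vanishes at infinity, and it is determined by the requirement that $G_{\beta'}-\nu\psi$ have no poles along the loop. In particular $G_{\beta'}$ does not depend on $\zeta$, and $G_\beta=G$. The three real conditions of Lemma 2.6 converge, locally uniformly in $(\beta',\zeta)$, to
$$G_{\beta'}(0)=G(0),\qquad G_{\beta'}(\infty)=G(\infty),\qquad (G_{\beta'}+\psi)(\zeta)=0 . \tag{B.1}$$

The first two conditions are nondegenerate at $\beta'=\beta$. Indeed, the residues of $G_{\beta'}$ are fixed, so a variation has the form
$$\delta G=\frac{c_1z+c_2}{\sqrt{(z-\beta)(z-\bar\beta)}}.$$
If it vanishes at $0$ and $\infty$, it vanishes identically, and its singular part at $\beta$ gives $Q(\beta)\,\delta\beta=0$. But $Q(\beta)$ is a nonzero multiple of $dG/du$ at the branch point, which is nonzero by (S). So $\delta\beta=0$.

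It follows that (B.1) has isolated zeros of nonzero degree at $(\beta,z_1)$ and $(\beta,z_2)$. For large $p$ we obtain solutions of (2.3), at some $x=x_p$, whose parameters $(\beta',\zeta)$ converge to either of these zeros, as we choose.

For these solutions, (2.2) gives $\xi_j=\ell-V$ at $(j+1)p$. Hence $\operatorname{Im}\xi_j\to-\pi J(D)$ there. At $(j+1)p+i\pi/2$, the imaginary part is
$$\pi\big(\rho(D)-x_p+(\kappa-1)J(D)\big).$$
Between these two points $\xi_j$ changes by $O(e^{-p})$. Therefore $x_p\to x_*$. By Theorem 2.1(3),
$$\Lambda(x_p)=V\big(z((j+1)p)\big)+\int_{jp}^{(j+1)p}F_j\,d\log z\ \longrightarrow\ V(z_m)+\int_\beta^{z_m}G\,\frac{dz}z,\qquad m=1,2 .$$

These two limits differ by $\int_{z_1}^{z_2}(G+\psi)\,dz/z$, which is nonzero because the sign changes are consecutive. So $\Lambda$ is discontinuous at $x_*$. It is continuous at each $x_p$, so $x_p\ne x_*$. The two limits are therefore the one-sided limits of $\Lambda$ at $x_*$. ∎
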